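# Almost Non-Dominated Superadditive Lifting of the Knapsack Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knapsack cover inequalities can be strengthened by lifting with a superadditive function. The function used by Letchford and Souli in 2020 takes $O(n\log n)$ time to apply, but we show that it can be dominated by an unbounded factor. We give two functions that are at least as strong, for integer data and any knapsack cover inequality with at least one truncated coefficient. The first is an explicit modification of the exact lifting function. At every integer weight, it achieves at least half of the improvement achieved there by any superadditive valid function that dominates the old one. The fraction one half is best possible. The second function loses at most a factor $1+\varepsilon$ against the first, and is non-dominated up to a factor $1+\varepsilon$. It is computed by a fully polynomial scheme, in $O(n\log n)$ time for fixed $\varepsilon$. Exact non-domination is shown to be NP-hard.

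**Keywords:** knapsack problems; knapsack cover inequalities; sequence-independent lifting; approximation schemes

## 1 Introduction

Given positive integers $a_1,\dots,a_n$ and $d$, the associated *knapsack polytope*, in covering form, is

$$P^{\ge}=\operatorname{conv}\Big\{x\in\{0,1\}^n:\ \sum_{i=1}^n a_ix_i\ge d\Big\}.$$

After complementing variables, each non-trivial inequality of a 0-1 linear program with integer data gives rise to such a polytope. Its valid inequalities are therefore a standard source of cutting planes [4, 7].

The best understood of these inequalities come from *minimal covers* [1, 14]. Gu, Nemhauser and Savelsbergh [6] lift minimal cover inequalities with a superadditive function that is *non-dominated*, meaning that no other superadditive valid lifting function lies above it. The *knapsack cover* inequalities of Carr *et al.* [3] form a larger family. Letchford and Souli [11] lift them in $O(n\log n)$ time with a superadditive function $h$. To our knowledge, no stronger function has been given for the whole family.

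We will see that $h$ can be far from non-dominated. We then prove three results. They concern knapsack cover inequalities with at least one truncated coefficient (the others are redundant), and lifting functions defined on integer weights.

- There is an explicit superadditive valid lifting function $h^*$ such that $h^*-h\ge(\varphi-h)/2$ for *every* superadditive valid lifting function $\varphi\ge h$. The constant $1/2$ cannot be increased (Theorem 1).
- For $0<\varepsilon\le1$, one can lift in $O\big((n\varepsilon^{-3}+\varepsilon^{-6})\log(n/\varepsilon)\big)$ time with a superadditive valid lifting function $\psi\ge\max\{h,\,h^*/(1+\varepsilon)\}$, such that every superadditive valid lifting function $\varphi\ge\psi$ satisfies $\varphi\le(1+\varepsilon)\psi$ (Theorem 2).
- Lifting with a function that is exactly non-dominated is NP-hard (Proposition 4).

Thus the non-domination result of [6] extends from minimal covers to all non-redundant knapsack cover inequalities, up to an arbitrarily small error and, for fixed error, within the running time of [11]. The error cannot be removed unless P = NP.

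Section 2 covers earlier work, Section 3 contains the new results, and Section 4 lists some open problems. We write $N=\{1,\dots,n\}$, where $n\ge2$, and $v(X)=\sum_{i\in X}v_i$ for a vector $v$. Running times count arithmetic operations. All numbers that arise have polynomial size.

## 2 Literature Review

We discuss knapsack cover inequalities in Subsection 2.1, superadditive lifting in Subsection 2.2, known lifting functions in Subsection 2.3, and approximation schemes in Subsection 2.4.

### 2.1 Knapsack cover inequalities

Take $S\subset N$ with $a(S)<d$. Let $M=N\setminus S$ and $D=d-a(S)$, and let $c_i=\min\{a_i,D\}$ for $i\in M$. (In [11], $D$ is called $d^-$.) The *knapsack cover inequality* (KCI) of [3] is $\sum_{i\in M}c_ix_i\ge D$. A *lifted* KCI, or LKCI [11], has the form

$$\sum_{i\in M}c_ix_i\ \ge\ D+\sum_{j\in S}\gamma_j(1-x_j).\tag{1}$$

Let $L=\{i\in M:a_i>D\}$ index the truncated coefficients, and let $R=M\setminus L$ and $b=a(M)-D$.

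We make two assumptions throughout. First, $L\neq\emptyset$, since otherwise the KCI follows from $a^Tx\ge d$ and the bounds. Second, $a_j\le b$ for $j\in S$, since otherwise $x_j=1$ on $P^\ge$ and $\gamma_j$ is irrelevant.

### 2.2 Superadditive lifting

Let $I=\{0,1,\dots,b\}$. The *exact lifting function* is

$$g(r)=\min\{c(X)-D:\ X\subseteq M,\ a(X)\ge D+r\}\qquad(r\in I).$$

It is non-negative and non-decreasing. Inequality (1) is valid if and only if $\gamma(T)\le g(a(T))$ for all $T\subseteq S$ with $a(T)\le b$.

A *superadditive valid lifting function* (SVLF) is a function $\psi:I\to\mathbb R_+$ such that $\psi\le g$, and $\psi(r)+\psi(r')\le\psi(r+r')$ whenever $r,r',r+r'\in I$. Any SVLF gives a valid LKCI on setting $\gamma_j=\psi(a_j)$. This is *sequence-independent* lifting [6, 15]. Lifting functions are often defined on a real interval, but only their restrictions to $I$ are ever used.

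We call an SVLF $\psi$ *$\varepsilon$-non-dominated* if every SVLF $\varphi\ge\psi$ satisfies $\varphi\le(1+\varepsilon)\psi$. The case $\varepsilon=0$ is ordinary non-domination.

### 2.3 Known lifting functions

Replacing the items of $R$ by one continuous variable turns $g$ into

$$h(r)=\min\{y+D|X|-D:\ X\subseteq L,\ y\ge0,\ y+a(X)\ge D+r\}.\tag{2}$$

The main result of [11] is that $h$ is an SVLF, and is at least as strong as a function obtained by mixed-integer rounding. The same function occurs in Marchand and Wolsey [12], for knapsack sets with a single continuous variable.

If $a_i\ge D$ for all $i\in M$, then the KCI is a multiple of a minimal cover inequality in the complemented variables. More is known in this special case. The function of [6], multiplied by $D$, lies above $h$ and is non-dominated on the real interval $[0,b]$. Other functions, which yield half-integral coefficients, are given by Letchford and Souli [10] and Prasad *et al.* [13].

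### 2.4 Approximation schemes

We borrow two devices from approximation algorithms. One is a table of weights indexed by scaled profits, as in Ibarra and Kim [8]. The other is to describe a set of subset sums by its large gaps only, as in Kellerer *et al.* [9] and Bringmann and Nakos [2].

## 3 Stronger Lifting Functions

Subsection 3.1 gives a motivating example, and Subsection 3.2 bounds the possible improvement on $h$. We introduce $h^*$ in Subsection 3.3 and approximate it in Subsection 3.4. The main lifting procedure is in Subsection 3.5, and the hardness results are in Subsection 3.6.

Number the items so that $M=\{1,\dots,|M|\}$ and $a_1\ge\dots\ge a_{|M|}$. Then $L=\{1,\dots,m\}$ for some $m\geq1$. Let $\rho_k=a_k-D$ for $k\le m$, and $\rho_k=0$ for $k>m$. Define

$$P_k=\rho_1+\dots+\rho_k,\qquad Q_k=\rho_2+\dots+\rho_{k+1},\qquad \delta=\rho_1-\rho_2 .$$

### 3.1 Motivation

The coefficients given by $h$ can be much too small.

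**Example 1:** For an integer $K\ge2$, let $d=10K-3$, $S=\{5,6,7\}$ and

$$a=(6K-2,\,2K,\,2K,\,2K,\,2K-1,\,2K-1,\,2K-1)^T.$$

Here $D=4K$ and $h(2K-1)=1$, so $h$ gives $\gamma_5=\gamma_6=\gamma_7=1$. However, $g$ takes the values $2K$, $2K$ and $4K$ at $2K-1$, $4K-2$ and $6K-3$. So all three coefficients can be raised to $K$. After division by $K$, the LKCI becomes

$$4x_1+2(x_2+x_3+x_4)+x_5+x_6+x_7\ge7.\tag{3}$$

The sets $\{1\}\cup S$, $\{2,3\}\cup S$, $\{2,4\}\cup S$, $\{3,4\}\cup S$, $\{1,2,5\}$, $\{1,2,6\}$ and $\{1,2,7\}$ give seven linearly independent feasible points at which (3) is tight. Hence (3) defines a facet of $P^\ge$. Exact sequential lifting of the KCI also misses this facet, since it assigns $2K$ to the first variable lifted. □

### 3.2 An upper bound

In (2), it is optimal to let $X$ consist of the $k$ heaviest items for some $k\ge1$. Therefore

$$h(r)=\min_{k\ge1}\ \max\{(k-1)D,\ r-P_k\}.$$

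We will compare $h$ with the function obtained by dropping $\rho_1$ from the sequence $(\rho_k)$:

$$u(r)=\min_{k\ge1}\ \max\{(k-1)D,\ r-Q_k\}.$$

These formulae define $h$ and $u$ for all real $r$. Each minimum is attained at some $k\le m$, which can be found by binary search. Both functions are non-negative, non-decreasing and 1-Lipschitz. Since $P_k-Q_k=\rho_1-\rho_{k+1}\ge\delta$, we have, for $r,s\ge0$,

$$h(r)\le u(r-\delta),\quad u(r)\le r,\quad h(\rho_1+s)\ge\min\{s,D\},\quad u(\rho_2+s)\ge\min\{s,D\}.\tag{4}$$

For $t>0$, let $H(t)=t+P_{\lceil t/D\rceil}$ and $U(t)=t+Q_{\lceil t/D\rceil}$. As $(k-1)D<t$ exactly when $k\le\lceil t/D\rceil$, we have

$$h(r)\ge t\iff r\ge H(t),\qquad u(r)\ge t\iff r\ge U(t).\tag{5}$$

For $i\in M$, let $z_i=c_1+\dots+c_i-D$ and $w_i=a_1+\dots+a_i-D=z_i+P_i$. Note that $w_{|M|}=b$, and that $z_i=(i-1)D$ for $i\le m$. Taking $X=\{1,\dots,i\}$ shows that

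$$g(r)\le z_i\quad\text{whenever } r\le w_i.\tag{6}$$

In particular, $g(r)=0$ for $r\le\rho_1$.

Finally, suppose that $z_{i-1}<t\le z_i$. If $i\le m$, then $\lceil t/D\rceil=i-1$. If $i>m$, then $\lceil t/D\rceil$ and $i-1$ are both at least $m$. In either case,

$$H(t)=t+P_{i-1},\qquad U(t)=t+P_i-\rho_1.\tag{7}$$

**Lemma 1** *On $I$, we have $h\le g\le h+D$.*

**Proof.** The first inequality holds because (2) is a relaxation of the problem defining $g$. For the second, let $i$ be the least index with $r\le w_i$, so that $g(r)\le z_i$. If $i\le2$, then $z_i\le D$. Otherwise, (7) gives $r>w_{i-1}\ge H(z_{i-1})$, and so $h(r)\ge z_{i-1}\ge z_i-D$. □

Define $\bar g=\min\{g,u\}$ on $I$. The next proof pairs $r$ with a complementary weight, as is usual in proofs of non-domination (cf. [6]).

**Proposition 1** *Every SVLF $\varphi\ge h$ satisfies $\varphi\le\bar g$.*

**Proof.** Let $t=\varphi(r)>0$. By (5), it suffices to show that $r\ge U(t)$. Since $t\le g(r)\le z_{|M|}$, there is an $i\ge2$ with $z_{i-1}<t\le z_i$.

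Suppose that $r<U(t)$, and let $r'=w_i-r$. By (7), $r'>\rho_1+z_i-t$, and in particular $r'\in I$. As $0\le z_i-t<D$, (4) gives $h(r')>z_i-t$. Then

$$\varphi(w_i)\ge\varphi(r)+h(r')>z_i\ge g(w_i),$$

which contradicts $\varphi\le g$. □

### 3.3 Lifting via shifting

We now shift $u$ to the right until superadditivity becomes automatic. Say that a value $t>0$ has *margin* $\alpha$ at $r$ if $t\le u(r-\alpha)$, or equivalently if $r\ge U(t)+\alpha$.

**Lemma 2** *For all $t,t'>0$, we have $U(t+t')\le U(t)+U(t')$ and*

$$H(t+t')\le U(t)+U(t')+\delta.$$

*Consequently, if $t$ has margin $\alpha$ at $r$, $t'$ has margin $\alpha'$ at $r'$, and $\alpha+\alpha'\ge\delta$, then $t+t'\le h(r+r')$.*

**Proof.** Let $k=\lceil t/D\rceil$ and $l=\lceil t'/D\rceil$. Then $k,l\ge1$ and $\lceil(t+t')/D\rceil\le k+l$. The $\rho_i$ are non-negative and non-increasing, so $Q_{k+l}\le Q_k+Q_l$ and

$$P_{k+l}=\rho_1+Q_k+\sum_{i=k+2}^{k+l}\rho_i\ \le\ \rho_1+Q_k+\sum_{i=3}^{l+1}\rho_i=Q_k+Q_l+\delta.$$

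This proves both inequalities. Under the margin conditions, $r+r'\ge U(t)+U(t')+\delta\ge H(t+t')$, and (5) applies. □

**Proposition 2** *Every non-decreasing function $\psi$ on $I$ that satisfies $h(r)\le\psi(r)\le u(r-\delta/2)$ for all $r$ is superadditive.*

**Proof.** If $\psi(r)$ or $\psi(r')$ is zero, use monotonicity. Otherwise both values have margin $\delta/2$, and Lemma 2 gives $\psi(r)+\psi(r')\le h(r+r')\le\psi(r+r')$. □

Proposition 2 places no further condition on the shape of $\psi$. So we can truncate at $g$, however irregular $g$ is. Define

$$h^*(r)=\min\{g(r),\ u(r-\delta/2)\}\qquad(r\in I).$$

**Theorem 1** *The function $h^*$ is an SVLF with $h^*\ge h$. Moreover:*

*(a) Every SVLF $\varphi\ge h$ satisfies $h^*(r)-h(r)\ge\frac12\big(\varphi(r)-h(r)\big)$ for all $r\in I$.*

*(b) If $\delta=0$, then $h^*=\bar g$, and if $\delta\ge2D$, then $h^*=g$. In both cases, $h^*$ is the greatest SVLF above $h$.*

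*(c) There is a KCI for which no SVLF has property (a) with a constant larger than $\frac12$.*

**Proof.** The first claim follows from (4), Lemma 1 and Proposition 2.

(a) This is clear if $h^*(r)=g(r)$, so suppose that $h^*(r)<g(r)$. Then, for some $k\le m$,

$$h^*(r)=\max\{(k-1)D,\ r-\delta/2-Q_k\}.$$

Since $g(r)>(k-1)D=z_k$, (6) gives $r>w_k\ge(k-1)D+Q_k+\delta$. It follows that $h^*(r)=r-\delta/2-Q_k$. Using the same $k$ to bound $u(r-\delta)$ and $u(r)$, we obtain from (4) and Proposition 1 that

$$h(r)\le u(r-\delta)\le h^*(r)-\delta/2,\qquad \varphi(r)\le u(r)\le h^*(r)+\delta/2.\tag{8}$$

Adding these inequalities proves (a).

(b) The case $\delta=0$ is immediate. If $\delta\ge2D$ and $h^*(r)<g(r)$, then (8) gives $g(r)>h(r)+D$, contrary to Lemma 1. The last statement follows from Proposition 1.

(c) Let $a=(5,4,3,2)^T$, $d=9$ and $S=\{3,4\}$. Listing values on $I=\{0,\dots,5\}$, we have $g=(0,0,4,4,4,4)$ and $h=(0,0,1,2,3,4)$. Both $(0,0,2,2,4,4)$ and $(0,0,1,3,3,4)$ are SVLFs above $h$. The former exceeds $h$ by 1 at $r=2$, and the latter does so at $r=3$. Yet every SVLF $\psi$ has $\psi(2)+\psi(3)\le g(5)=h(2)+h(3)+1$. □

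**Example 1 (cont.):** We have $\delta=2K-2$ and $u(r)=\max\{0,r\}$. So $h^*(2K-1)=K$, and $h^*$ yields the facet (3). Since $h(2K-1)=1$, there is no $\varepsilon$ for which $h$ is always $\varepsilon$-non-dominated. □

**Example 2:** In Example 4 of [11], the weights in $M$ are $9,8,7,3,3,3$, with $D=6$ and $\delta=1$. Some values of the three functions follow.

| $r$ | 4 | 5 | 7 | 12 | 13 | 15 | 19 |
|---|---|---|---|---|---|---|---|
| $h(r)$ | 1 | 2 | 4 | 7 | 8 | 10 | 13 |
| $h^*(r)$ | 1.5 | 2.5 | 4.5 | 8.5 | 9 | 11.5 | 15 |
| $g(r)$ | 3 | 3 | 6 | 9 | 9 | 12 | 15 |

In general, (8) shows that if $\delta>0$, then $h^*$ exceeds $h$ at every point where $h$ is not exact. □

Property (a) is of interest even for minimal covers. Take the cover with weights $16,14,13,9$ and $D=8$ from [13]. At $r=9$, the values of $h$, the scaled function of [6], and $h^*$ are $1$, $4/3$ and $2$. So the function of [6] does not have property (a), although it exceeds $h^*$ at some other points.

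### 3.4 Approximating the exact lifting function

Evaluating $h^*$ is NP-hard (see Subsection 3.6). By Proposition 2, however, we may replace $g$ by any non-decreasing function between $h$ and $g$. We now construct such a function.

Fix an integer $q\ge1$, and let $\Sigma=\{a(X):X\subseteq R\}$. A *gap* is an open interval $(\sigma,\sigma')$ between consecutive members of $\Sigma$. It is *wide* if $\sigma'>(1+1/q)\sigma$. Let $Y$ be the interval $[0,a(R)]$ with the wide gaps removed. Then $\Sigma\subseteq Y$, and for every $y\in Y$ there is a $\sigma\in\Sigma$ with $y\le\sigma\le(1+1/q)y$.

**Lemma 3** *Once the weights are sorted, a sorted list of the wide gaps can be computed in $O(nq\log(2q))$ time.*

**Proof.** We insert the weights of $R$ in non-decreasing order, starting from $\Sigma=Y=\{0\}$. Let $\Sigma$ and $Y$ be the current sets, let $\beta$ be the next weight, and let $\Sigma'=\Sigma\cup(\Sigma+\beta)$ and $Y'$ be the new sets.

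Translation by $\beta$ does not increase the ratio of the end points of a gap. So each point of $Y\cup(Y+\beta)$ is in $\Sigma'$, or lies between two members of $\Sigma'$ with ratio at most $1+1/q$. Thus

$$\Sigma'\subseteq Y\cup(Y+\beta)\subseteq Y'.$$

The intervals that make up $Y\cup(Y+\beta)$ have their end points in $\Sigma'$, so the holes between them are gaps of $\Sigma'$. We therefore obtain $Y'$ by merging $Y$ with $Y+\beta$ and filling the holes that are not wide.

Only a short part of the list takes part in this merge. A wide gap $(\sigma,\sigma')$ of $\Sigma$ with $\sigma'\le\beta/q$ remains a wide gap of $\Sigma'$. Its translate lies in $[\beta,(1+1/q)\beta]$, and so contains no wide gap. Such gaps can be left at the front of the list and ignored.

Every gap of $\Sigma$ lies between two consecutive partial sums of the weights inserted so far, and so has length at most $\beta$. A wide gap therefore has $\sigma<q\beta$ and $\sigma'<(q+1)\beta$. The right end points of successive wide gaps grow by a factor of more than $1+1/q$. Hence only $O(q\log(2q))$ of them exceed $\beta/q$, and this bounds the time for one insertion. □

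Call $(k,y)$ a *candidate* if $1\le k\le\min\{m,q\}$ and $y\in Y\cap\mathbb Z$. For $r\in I$, define

$$\hat g(r)=\min\big(\{qD\}\cup\{z_k+y:\ (k,y)\text{ is a candidate},\ w_k+y\ge r\}\big),$$

$$\tilde g(r)=\min\big\{u(r),\ \max\{h(r),\hat g(r)\}\big\}.$$

For $t>0$, let $W(t)$ be the least $r\in I$ with $\tilde g(r)\ge t$, or $b+1$ if there is none.

**Lemma 4** *The function $\tilde g$ is non-decreasing, and*

$$h\le\tilde g\le\bar g\le(1+1/q)\,\tilde g.$$

*Also, $W(t)\le\lceil H(t)\rceil$. Given the list from Lemma 3, any value of $\tilde g$ or $W$ can be computed in $O(q\log(nq))$ time.*

**Proof.** Monotonicity and $h\le\tilde g\le u$ are clear. To show that $\tilde g\le g$, let $X$ attain $g(r)$, and let $k=|X\cap L|$.

- If $k=0$, then $g(r)=a(X)-D\ge r\ge u(r)$.
- If $1\le k\le q$, the candidate $(k,a(X\cap R))$ shows that $g(r)\ge\hat g(r)$.
- If $k>q$, then $g(r)\ge qD\ge\hat g(r)$.

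Since $h\le g$, we get $\tilde g(r)\le g(r)$ in each case.

For the upper bound on $\bar g$, it suffices to show that $g\le(1+1/q)\max\{h,\hat g\}$. If $\hat g(r)=qD$, this follows from $g\le h+D$. Otherwise $\hat g(r)=z_k+y$ for a candidate with $w_k+y\ge r$. Add to $\{1,\dots,k\}$ a subset of $R$ with weight in $[y,(1+1/q)y]$. This shows that $g(r)\le(1+1/q)\hat g(r)$.

Now let $\hat W(t)=\infty$ if $t>qD$, and otherwise let

$$\hat W(t)=1+\max\{w_k+y:\ (k,y)\text{ is a candidate},\ z_k+y<t\}.$$

Then $\hat g(r)\ge t$ exactly when $r\ge\hat W(t)$. By (5),

$$W(t)=\min\Big\{b+1,\ \max\big\{\lceil U(t)\rceil,\ \min\{\lceil H(t)\rceil,\hat W(t)\}\big\}\Big\}.$$

This is at most $\lceil H(t)\rceil$, because $U\le H$. Computing $\hat g(r)$ or $\hat W(t)$ takes one binary search in the list for each $k$. □

This gives our first lifting procedure.

**Proposition 3** *The function $\psi(r)=\min\{\tilde g(r),u(r-\delta/2)\}$ is an SVLF with $h\le\psi\le h^*\le(1+1/q)\psi$. The corresponding LKCI can be computed in $O(nq\log(nq))$ time.*

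**Proof.** Note that $h^*(r)=\min\{\bar g(r),u(r-\delta/2)\}$, and apply Proposition 2 and Lemmas 3 and 4. □

In Example 1, the gap $(0,2K)$ is wide for every $q$, and the procedure finds the facet (3) already with $q=1$.

### 3.5 Lifting via dynamic programming

To approach non-domination, we must allow margins smaller than $\delta/2$. We will still require a value $t$ that uses this freedom to have margin $t/p$, where $p$ is of order $1/\varepsilon$. This causes only a small relative loss. In return, Lemma 2 handles all sums of such values that exceed $p\delta$. The remaining sums fit in a table whose size depends on $\varepsilon$ alone.

Let $0<\varepsilon\le1$, and assume for now that $0<\delta<2D$. Set

$$p=\lceil4/\varepsilon\rceil,\qquad q=p^3,\qquad \theta=\delta/p,\qquad \eta=\delta/p^2,$$

and define $\tilde g$ and $W$ with this $q$. Let $t_i=i\eta$ for $i=0,\dots,q$, so that $t_q=p\delta$. For $i\ge1$, let

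$$\alpha_i=\max\{\theta,\ t_i/p\},\qquad B_i=\lceil U(t_i)+\alpha_i\rceil,\qquad W_i=W(t_i),$$

and let $B_0=W_0=0$.

We build a table of integers $F_0,\dots,F_q$. A weight of at least $F_i$ will receive a coefficient of at least $t_i$.

1. Set $F_0=0$, and $F_i=\max\{B_i,\ W_i,\ \lceil U(t_i)+\delta/2\rceil\}$ for $i=1,\dots,q$.

2. For $i=1,\dots,q$ in turn, let $v_i$ be the least integer $v\ge B_i$ such that
$$jv+F_l\ge W_{l+ji}\qquad\text{for all integers } j\ge1,\ l\ge0 \text{ with } l+ji\le q.\tag{9}$$
Then replace every $F_l$ by $\min\{F_{l-ji}+jv_i:\ j=0,\dots,\lfloor l/i\rfloor\}$.

3. Using the final table, let $\psi=\max\{\psi_1,\psi_2\}$ on $I$, where
$$\psi_1(r)=\min\{\tilde g(r),\ u(r-\delta+\theta)\},\qquad \psi_2(r)=\max\{t_i:\ F_i\le r\}.$$

The entries of the table never increase, and $F_i\le v_i$ after iteration $i$.

**Lemma 5** *After Step 1, and after each iteration of Step 2, we have $F_l\ge\max\{B_l,W_l\}$ for all $l$, and $F_{l+l'}\le F_l+F_{l'}$ whenever $l+l'\le q$.*

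**Proof.** Consider Step 1. The lower bounds are immediate. Let $l,l'\ge1$ with $l+l'\le q$. Lemma 2, together with $\alpha_{l+l'}\le\alpha_l+\alpha_{l'}$, shows that

$$B_{l+l'}\le B_l+B_{l'}\le F_l+F_{l'}.$$

Also, $F_l+F_{l'}$ is an integer that is at least $U(t_l)+U(t_{l'})+\delta$. By Lemma 2, it is at least $\lceil U(t_{l+l'})+\delta/2\rceil$, and at least $\lceil H(t_{l+l'})\rceil\ge W_{l+l'}$. So the initial table is subadditive.

Now consider iteration $i$, and write $F'$ for the updated table. Each term $F_{l-ji}+jv_i$ is at least $B_{l-ji}+jB_i\ge B_l$. It is also at least $W_l$, by (9) if $j\ge1$ and by induction if $j=0$. Finally, if $j$ and $j'$ attain $F'_l$ and $F'_{l'}$, then

$$F'_l+F'_{l'}\ \ge\ F_{l+l'-(j+j')i}+(j+j')v_i\ \ge\ F'_{l+l'}.\qquad\square$$

**Lemma 6** *The function $\psi$ is an SVLF with $h\le\psi\le\tilde g$.*

**Proof.** By (4) and Lemma 4, $h\le\psi_1\le\tilde g$. If $F_i\le r$ with $i\geq1$ and $r\in I$, then $W_i\le r$, and so $\tilde g(r)\ge t_i$. Hence $\psi_2\le\tilde g$ as well.

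Since $\psi$ is non-decreasing, we need only check superadditivity when $\psi(r)$ and $\psi(r')$ are both positive. A positive value of $\psi_1$ has margin $\delta-\theta\ge\theta$. A positive value $t_i$ of $\psi_2$ has margin $\alpha_i\ge\theta$, because $F_i\ge B_i$.

If either value comes from $\psi_1$, the margins add up to at least $\delta$. The same holds if the values are $t_i$ and $t_j$ from $\psi_2$ with $i+j>q$, since then $\alpha_i+\alpha_j>t_q/p=\delta$. In these cases, Lemma 2 gives $\psi(r)+\psi(r')\le h(r+r')\le\psi(r+r')$.

In the remaining case $i+j\le q$. Then $F_{i+j}\le F_i+F_j\le r+r'$, and so $\psi(r+r')\ge t_i+t_j$. □

We can now prove the main result.

**Theorem 2** *Consider any KCI that satisfies the assumptions of Subsection 2.1, and let $0<\varepsilon\le1$. There is an $\varepsilon$-non-dominated SVLF $\psi$, with $\psi\ge h$ and $(1+\varepsilon)\psi\ge h^*$, whose LKCI can be computed in time*

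$$O\big((n\varepsilon^{-3}+\varepsilon^{-6})\log(n/\varepsilon)\big).$$

**Proof.** If $\delta=0$ or $\delta\ge2D$, use Proposition 3 with $q=\lceil1/\varepsilon\rceil$, together with Theorem 1(b). Otherwise, let $\psi$ be the function constructed above.

Fix an SVLF $\varphi\ge\psi$ and a weight $r\in I$, and let $\mu=\max\{\varphi(r),h^*(r)\}$. We must show that $\mu\le(1+\varepsilon)\psi(r)$. By Proposition 1, $\mu\le\bar g(r)\le u(r)$.

If $\psi(r)=\tilde g(r)$, then Lemma 4 gives $\mu\le(1+1/q)\psi(r)$. So assume that $\psi(r)<\tilde g(r)$. Then $\psi(r)\ge\psi_1(r)=u(r-\delta+\theta)$. Moreover $g(r)>0$, so that $r>\rho_1$. As $\theta<D$, (4) gives

$$\psi(r)\ge u(\rho_2+\theta)\ge\theta=p\eta.\tag{10}$$

Since $u$ is 1-Lipschitz, we also have $\mu\le\psi(r)+\delta$. This settles the case $\psi(r)\ge p\delta$.

We may thus assume that $t_{i-1}\le\psi(r)<t_i$ for some $i\le q$. By (10), $t_i\le(1+1/p)\psi(r)$ and $\eta\le t_i/p$. Because $(1+1/p)(1+2/p)\le1+4/p\le1+\varepsilon$, it suffices to prove that

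$$\mu\le(1+2/p)\,t_i.\tag{11}$$

Since $\psi_2(r)<t_i$, the final value of $F_i$ exceeds $r$. Hence so do $v_i$ and the initial value of $F_i$. There are two cases.

*Case 1: $r<B_i$.* As $r$ is an integer, $r<U(t_i)+\alpha_i$. By (5), $u(r-\alpha_i)<t_i$, and so $\mu\le u(r)<t_i+\alpha_i$. If $t_i<\delta/2$, then $t_i<D$ and $\alpha_i=\theta$. This gives $r<t_i+\rho_2+\theta<\rho_1$, a contradiction. So $t_i\ge\delta/2$. Then $\alpha_i\le2t_i/p$, and (11) follows.

*Case 2: $r\ge B_i$.* We first bound $h^*(r)$. From the initial value of $F_i$, either $r<W_i$ or $r<U(t_i)+\delta/2$. The former gives $h^*(r)\le(1+1/q)\tilde g(r)<(1+1/q)t_i$. The latter gives $h^*(r)<t_i$.

We next bound $\varphi(r)$. Since $B_i\le r<v_i$, the choice $v=r$ violates (9). That is, there are $j\ge1$ and $l\ge0$ with $l+ji\le q$ such that

$$s:=jr+F_l<W_{l+ji},$$

where $F_l$ is the entry just before iteration $i$. As $W_{l+ji}\le b+1$, we have $s\in I$ and $\tilde g(s)<t_{l+ji}$. Entries never increase, so $\varphi(F_l)\ge\psi_2(F_l)\ge t_l$. Superadditivity, Proposition 1 and Lemma 4 now give

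$$j\varphi(r)+t_l\ \le\ \varphi(s)\ \le\ (1+1/q)\,t_{l+ji}\ \le\ t_l+jt_i+\eta,$$

where the last step uses $t_{l+ji}\le q\eta$. Thus $\varphi(r)\le t_i+\eta\le(1+1/p)t_i$. This completes the proof of (11).

It remains to bound the running time. Sorting and Lemma 3 take $O(nq\log(nq))$ time, and Step 1 takes $O(q^2\log(nq))$. In iteration $i$ of Step 2, there are $O(q^2/i)$ conditions (9), each of which is a lower bound on $v$. The update is the single pass $F_l\leftarrow\min\{F_l,F_{l-i}+v_i\}$ for $l=i,\dots,q$. So Step 2 takes $O(q^2\log q)$ time. Each coefficient $\psi(a_j)$ then takes $O(q\log(nq))$ time. As $q=O(\varepsilon^{-3})$, the bound follows. □

### 3.6 Hardness results

One might hope to strengthen Theorem 2 by taking $\varepsilon=0$. One might also hope to compare the output with all valid LKCIs that dominate it, and not only with those that come from SVLFs. Neither is possible in polynomial time unless P = NP.

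**Proposition 4** *Given a KCI, each of the following tasks is NP-hard.*

*(a) Compute the LKCI given by some non-dominated SVLF.*

*(b) For any fixed $C\ge1$, compute a valid LKCI with $\gamma_j\ge h(a_j)$ for all $j\in S$, such that every valid LKCI with coefficients $\gamma'\ge\gamma$ has $\gamma'\le C\gamma$.*

**Proof.** We reduce from the NP-complete subset-sum problem [5]. Given positive integers $\beta_1,\dots,\beta_k$ and $\tau\le\sum_i\beta_i$, it asks whether some subset of the $\beta_i$ sums to $\tau$.

In both reductions, $M$ consists of a set $R_0$ of items, one item of weight $D=a(R_0)+1$, and one item of weight $D+\delta$. We set $d=D+a(S)$. Any set $X\subseteq M$ with $a(X)\ge D$ contains one of the two heavy items, and if it contains both then $c(X)-D>a(R_0)$. It follows that

$$g(r)=\min\{a(X):\ X\subseteq R_0,\ a(X)\ge r-\delta\}\qquad\text{for } r\le\delta+a(R_0).$$

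(a) Give $R_0$ the weights $\beta_1,\dots,\beta_k$, let $\delta=2D$, and let $S$ consist of one item of weight $\delta+\tau$. By Theorem 1(b), $g=h^*$ is an SVLF, and so it is the only non-dominated one. The lifting coefficient is $g(\delta+\tau)$, which equals $\tau$ exactly when the answer is "yes". This also shows that evaluating $h^*$ is NP-hard.

(b) Take an integer $K>2C+2$. Give $R_0$ the weights $K\beta_1,\dots,K\beta_k$ and $K\tau-2$, and let $\delta=1$. Let $S=\{i,j\}$, with $a_i=K\tau-1$ and $a_j=2$.

Since $h(a_i)=g(a_i)=K\tau-2$, we must have $\gamma_i=K\tau-2$. The largest valid value of $\gamma_j$ is then

$$\Gamma=\min\{g(2),\ g(K\tau+1)-K\tau+2\}.$$

Every subset sum of $R_0$ is congruent to $0$ or $-2$ modulo $K$, so $g(2)\ge K-2$. If the answer is "yes", then $g(K\tau+1)=K\tau$ and $\Gamma=2$. If it is "no", then $g(K\tau+1)\ge K\tau+K-2$ and $\Gamma\ge K-2>2C$. The required output has $\gamma_j\le\Gamma\le C\gamma_j$. So $\gamma_j\le2$ exactly when the answer is "yes". □

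## 4 Concluding Remarks

For each fixed $\varepsilon>0$, any knapsack cover inequality with a truncated coefficient can be lifted in $O(n\log n)$ time with an $\varepsilon$-non-dominated superadditive function that is at least as strong as $h$. The resulting inequalities need not define facets, but Example 1 shows that they can be much stronger than those obtained from $h$.

We have not tried to optimise the dependence on $\varepsilon$ in Theorem 2, and it may well be reducible. We have also not tested the procedures computationally. The procedure of Proposition 3, with a small value of $q$, seems the natural one to try in a branch-and-cut code.

## References

[1] E. Balas (1975) Facets of the knapsack polytope. *Math. Program.*, 8, 146–164.

[2] K. Bringmann & V. Nakos (2021) A fine-grained perspective on approximating subset sum and partition. In *Proceedings of SODA 2021*. arXiv:1912.12529.

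[3] R.D. Carr, L.K. Fleischer, V.J. Leung & C.A. Phillips (2000) Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA XI*, pp. 106–115.

[4] H. Crowder, E.L. Johnson & M. Padberg (1983) Solving large-scale zero-one linear programming problems. *Oper. Res.*, 31, 803–834.

[5] M.R. Garey & D.S. Johnson (1979) *Computers and Intractability*. San Francisco: Freeman.

[6] Z. Gu, G.L. Nemhauser & M.W.P. Savelsbergh (2000) Sequence independent lifting in mixed integer programming. *J. Comb. Optim.*, 4, 109–129.

[7] C. Hojny *et al.* (2020) Knapsack polytopes: a survey. *Ann. Oper. Res.*, 292, 469–517.

[8] O.H. Ibarra & C.E. Kim (1975) Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22, 463–468.

[9] H. Kellerer, R. Mansini, U. Pferschy & M.G. Speranza (2003) An efficient fully polynomial approximation scheme for the subset-sum problem. *J. Comput. Syst. Sci.*, 66, 349–370.

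[10] A.N. Letchford & G. Souli (2019) On lifted cover inequalities: a new lifting procedure with unusual properties. *Oper. Res. Lett.*, 47, 83–87.

[11] A.N. Letchford & G. Souli (2020) Lifting the knapsack cover inequalities for the knapsack polytope. *Oper. Res. Lett.*, 48, 607–611.

[12] H. Marchand & L.A. Wolsey (1999) The 0-1 knapsack problem with a single continuous variable. *Math. Program.*, 85, 15–33.

[13] S. Prasad, E. Vitercik, M.-F. Balcan & T. Sandholm (2025) New sequence-independent lifting techniques for cover inequalities and when they induce facets. In *Proceedings of IJCAI 2025*. Preprint version: arXiv:2401.13773.

[14] L.A. Wolsey (1975) Faces for a linear inequality in 0–1 variables. *Math. Program.*, 8, 165–178.

[15] L.A. Wolsey (1977) Valid inequalities and superadditivity for 0-1 integer programs. *Math. Oper. Res.*, 2, 66–77.
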